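\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FIFO}{\mathrm{FIFO}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Limits of Packet Reordering at a Rate-Latency Element with Known Transmission Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mohammadpour, Stai and Le Boudec gave a length-dependent delay bound for a FIFO element that guarantees rate $R$ with latency $T$ and sends each packet at line rate $c$. We determine how far the largest delay can be reduced, for $c>R$, by a device that holds and reorders packets in front of such an element. Under arrival-curve constraints, no device reduces the worst-case delay in excess of $T$ by more than the factor $2-R/c$, even if it knows the future. This constant is best possible. On individual traces the factor can approach $c/R$. For deterministic devices that see arrivals a given time ahead, and packet lengths that range over an interval, we find exactly the best ratio to the per-trace optimum. When $T=0$ and the minimum packet length tends to zero, this ratio tends to $\sqrt{c/R}$ without lookahead, and to $2c/(c+R)$ with any sufficiently large finite lookahead.
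\end{abstract}

\section{Introduction}\label{sec:intro}
Time-sensitive networks are dimensioned against the largest delay that a packet can suffer. Network calculus \cite{book} derives this delay from an arrival curve $\alpha$, which limits the traffic, and a service curve $\beta$, which describes the scheduler. At a FIFO element with the rate-latency curve $\beta(t)=R[t-T]^+$, the classical bound is $\Delta=T+\sup_{t\ge0}\{\alpha(t)/R-t\}$. Mohammadpour, Stai and Le Boudec \cite{msl19} showed that if each packet is sent without pre-emption at a line rate $c\ge R$, then a packet of length $l$ is delayed by at most
\begin{equation}\label{eq:msl}
\Delta_l=\Delta-l\Big(\frac1R-\frac1c\Big).
\end{equation}
They proved tightness for concave $\alpha$. They later treated general service curves and packet-level constraints, for which their bound is tight when $\beta$ is $c$-Lipschitz \cite{msl23}. A related packet delay bound is due to Jiang \cite{jiang26}.

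These bounds assume that packets are served in order of arrival. For a rate-latency element with $c=R$ this costs nothing, because FIFO minimizes the largest response time at a single server \cite{bender}. For $c>R$, Eq.~\eqref{eq:msl} suggests that the order matters. Let a longest and a shortest packet arrive together. The one served second has worst-case delay
\begin{equation}\label{eq:XY}
X=T+\frac{L_{\max}}R+\frac{L_{\min}}c
\ \text{ or }\
Y=T+\frac{L_{\min}}R+\frac{L_{\max}}c,
\end{equation}
according to whether the long or the short packet goes first, and $X>Y$. The known tightness results therefore leave open how much a different order can gain.

In this paper we answer this question for a \emph{sequencer}, that is, a deterministic device that holds and reorders packets in front of the element.

\emph{Gain over FIFO.} Under arrival-curve constraints, a sequencer lowers the worst-case delay by at most $X-Y$, and divides its excess over $T$ by at most $2-R/c$. On a single trace it divides the largest delay by at most $X/Y$. None of these limits can be improved. For all unbounded $c$-Lipschitz service curves, the second limit holds with the constant $2$ (Theorem~\ref{thm:limit}).

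\emph{Optimal bound.} For per-flow arrival curves we give a replacement for \eqref{eq:msl}. It is optimal among causal sequencers if each curve is sub-additive and its values are multiples of the flow's minimum packet length (Theorems~\ref{thm:curves} and~\ref{thm:curves-tight}).

\emph{Optimal ratio.} Our main result is the exact factor within which a sequencer can follow the per-trace optimum, when it sees arrivals $\lambda$ time units ahead and lengths range over $[L_{\min},L_{\max}]$ (Theorems~\ref{thm:ratio} and~\ref{thm:ratio-tight}). For $T=0$ and $L_{\min}\to0$, FIFO loses a factor $c/R$, whereas the best causal sequencer loses $\sqrt{c/R}$. For all parameters, a lookahead of $(X-Y)/3$ gives the factor $2X/(X+Y)$, and no finite lookahead does better.

We reduce the problem to minimizing maximum lateness on one machine. The instances that arise belong to a class that Hoogeveen \cite{hoogeveen} solved off-line in polynomial time. We know of no on-line result for them. Theorems~\ref{thm:curves} and~\ref{thm:curves-tight} apply the classical analysis of non-pre-emptive earliest-deadline-first scheduling \cite{jeffay,lwf,ggp}; only the reduction and the choice of deadlines are new there. The idea of postponing long jobs, used in Theorem~\ref{thm:ratio}, appears for other objectives in \cite{hv,dutot}.

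\section{System Model}\label{sec:sys}
A \emph{trace} $\sigma$ is a finite, non-empty sequence of packets, numbered in order of arrival. Packet $n$ arrives in full at time $A_n\ge0$ and has length $l_n\in[L_{\min},L_{\max}]$, where $0<L_{\min}<L_{\max}$.

The sequencer releases each packet, whole, at a time $E_n\ge A_n$, in an order of its choice. It has \emph{lookahead} $\lambda\in[0,\infty)$ if, for every $t$, its releases in $[0,t]$ are determined by the arrivals in $[0,t+\lambda]$. It is \emph{causal} if $\lambda=0$.

Released packets enter the element of \cite{msl19}. This is a FIFO queue that sends each packet at rate $c>R$ without pre-emption and offers the service curve $\beta(t)=R[t-T]^+$, with $R>0$ and $T\ge0$. That is, for every $t$ there is $s\in[0,t]$ with $O(t)\ge I(s)+\beta(t-s)$, where $I(t)$ and $O(t)$ count the bits that enter and leave the element before $t$. The \emph{response time} of packet $n$ runs from $A_n$ to the end of its transmission, in the worst case over all such elements.

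We write
\begin{gather*}
p_n=l_n/R,\qquad a=L_{\min}/R,\qquad b=L_{\max}/R,\\
\eps=R/c,\qquad\theta=1-\eps,\qquad d_n=A_n+\theta p_n,\\
w(x,y)=T+x+\eps y,\qquad U=T+\eps b,
\end{gather*}
and $p(J)=\sum_{n\in J}p_n$ for a set $J$ of packets. Thus $X=w(b,a)$, $Y=w(a,b)=U+a$ and $X-Y=\theta(b-a)$.

Let $S_n$ be the time at which packet $n$ would start at a work-conserving FIFO server of rate $R$ fed by the sequencer. By Lemma~\ref{lem:element} below, its response time is exactly
\begin{equation}\label{eq:W}
W_n=T+S_n-A_n+\eps p_n=T+(S_n+p_n)-d_n .
\end{equation}
We call $[S_n,S_n+p_n)$ the \emph{slot} of packet $n$, and say that the packet \emph{starts} at $S_n$. A \emph{schedule} is a choice of disjoint slots with $S_n\ge A_n$. Every sequencer produces a schedule, and every schedule is obtained by taking $E_n=S_n$. With lookahead $\lambda$, the slots that start by time $t$ are determined by the arrivals in $[0,t+\lambda]$. A \emph{run} is a sequence of slots without gaps.

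Let $\OPT(\sigma)$ be the minimum of $\max_nW_n$ over all schedules. Let $\FIFO(\sigma)$ be the value of $\max_nW_n$ when packets are released on arrival. A sequencer has \emph{ratio} $\rho$ if it achieves $\max_nW_n\le\rho\,\OPT(\sigma)$ on every trace $\sigma$.

\section{Delay Bounds with a Sequencer}\label{sec:delay}
We first consider finitely many flows. Flow $f$ has packet lengths in $[L^f_{\min},L^f_{\max}]$ and an arrival curve with right-limit $\alpha_f^+$. It thus sends at most $\alpha_f^+(t)$ bits in any closed interval of length $t$. We assume $\alpha_f^+(0)\ge L^f_{\max}$ and put $\alpha_f^+(t)=0$ for $t<0$. Let
\[
\tau_f=L^f_{\min}\Big(\frac1R-\frac1c\Big),\qquad
\Lambda(t)=\max_{f:\,\tau_f>t}L^f_{\max},
\]
where an empty maximum is $0$, and let $\tau=\min_f\tau_f$.

\begin{theorem}\label{thm:curves}
(Upper bound under arrival curves) There is a causal sequencer that preserves the order within each flow and under which every response time is at most
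\begin{equation}\label{eq:star}
\Delta^*=T+\sup_{t\ge\tau}\bigg\{\frac{\Lambda(t)+\sum_f\alpha_f^+(t-\tau_f)}R-t\bigg\}.
\end{equation}
\end{theorem}
\begin{proof}
Give packet $n$ of flow $f$ the deadline $d'_n=A_n+\tau_f\le d_n$. Whenever no slot is in progress, start the waiting packet with the smallest deadline, breaking ties by order of arrival.

Fix a packet $j$. Let $J$ be the longest run that ends with $j$ and contains only deadlines at most $d'_j$. If the slot of some packet $k$ ends where $J$ begins, let $s=S_k$. Otherwise let $s$ be the beginning of $J$. In both cases no packet of $J$ arrives before $s$. Hence $t=d'_j-s\ge\tau$. The packets of flow $f$ in $J$ arrive in $[s,s+t-\tau_f]$, so they total at most $\alpha_f^+(t-\tau_f)$ bits.

If $k$ exists, then $A_k\le s$ and $d'_k>s+t$. Its flow $f$ therefore has $\tau_f>t$, and $l_k\le\Lambda(t)$. It follows that
\[
S_j+p_j\le s+\frac{\Lambda(t)+\sum_f\alpha_f^+(t-\tau_f)}R .
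\]
Since $d_j\ge s+t$, Eq.~\eqref{eq:W} gives $W_j\le\Delta^*$.
\end{proof}

The next bound needs no arrival curve. It compares the sequencer with the best schedule of the trace that actually occurs.

\begin{theorem}\label{thm:ratio}
(Upper bound on every trace) For $\lambda\ge0$, let $\rho(\lambda)$ be the smallest number $\rho$ such that
\begin{equation}\label{eq:rho}
\rho\ge\frac{2X}{X+Y}\quad\text{and}\quad \rho\,(\rho U+a+\lambda)\ge X-\lambda .
\end{equation}
There is a sequencer with lookahead $\lambda$ and ratio $\rho(\lambda)$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} We define the sequencer. Let $\rho=\rho(\lambda)$. The number $X/Y$ satisfies \eqref{eq:rho}, so $1<\rho\le X/Y$. Put
\begin{gather*}
z=X/\rho-Y,\qquad \eta=\min\{z,(\rho-1)U\},\\
G(p)=z\,\frac{p-a}{b-a},\qquad H(p)=\eta\,\frac{p-a}{b-a}.
\end{gather*}
Packet $n$ has the \emph{hold time} $h_n=A_n+H(p_n)$ and the \emph{guard time} $g_n=A_n+G(p_n)$. Since $0\le\eta\le z\le\theta(b-a)$,
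\begin{equation}\label{eq:chain}
A_n\le h_n\le g_n\le d_n\le A_n+p_n .
\end{equation}
Packet $n$ \emph{yields} to packet $i$ at time $t$ if
\[
A_i\le t+\lambda,\qquad h_i>t,\qquad g_i<g_n .
\]
In words, $i$ is visible, is not yet ready, and has an earlier guard time. A packet $n$ that has not started is \emph{eligible} at $t$ if $h_n\le t$ and it yields to no packet. Whenever no slot is in progress and some packet is eligible, the sequencer starts the eligible packet with the smallest $d_n$, breaking ties by order of arrival.

This rule has lookahead $\lambda$. The two conditions for eligibility hold on a finite union of left-closed intervals, which includes $[\max_i h_i,\infty)$. So the rule is well defined and starts every packet.

Let $S$ be the resulting schedule, $S^*$ an optimal schedule, and $V=\OPT(\sigma)$. Fix a packet $j$. Let $B$ be the longest run of $S$ that ends with $j$, and let $t_0$ be its beginning. We must show that $W_j\le\rho V$.

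\textbf{Step 2.} We bound the cost of waiting, by showing that
\begin{equation}\label{eq:lag}
S^*_n\ge t_0-(\rho-1)V\qquad\text{for all }n\in B.
\end{equation}
If $h_n\ge t_0$, then $S_n^*\ge t_0-H(p_n)$. As $V\ge T+\eps p_n$, Lemma~\ref{lem:ineq}(i) gives \eqref{eq:lag}.

Suppose $h_n<t_0$. Just before $t_0$ no slot is in progress, so $n$ is yielding. The trace is finite, so some packet $i$ has $h_i\ge t_0$ and $g_i<g_n$. If $i$ precedes $n$ in $S^*$, then $S^*_n\ge A_i+p_i\ge t_0$ by \eqref{eq:chain}. Otherwise, since $A_i<g_n$, the response time of $i$ in $S^*$ gives
\[
V\ge T+A_n+p_n-A_i+\eps p_i\ge w(p_n,a)-G(p_n).
\]
By Lemma~\ref{lem:ineq}(ii), $G(p_n)\le(\rho-1)V$. Finally, $t_0\le h_i<g_n\le S_n^*+G(p_n)$, which proves \eqref{eq:lag}.

Let $k$ be the packet of $B$ that comes last in $S^*$. By \eqref{eq:lag},
\[
S_k^*+p_k\ge t_0+p(B)-(\rho-1)V=S_j+p_j-(\rho-1)V.
\]
Hence $T+S_j+p_j-d_k\le\rho V$. If $d_k\le d_j$, we are done.

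\textbf{Step 3.} We bound the cost of blocking, in the remaining case $d_k>d_j$. Let $J$ consist of the packets of $B$ that follow $k$ in $S$. It contains $j$. Every $m\in J$ has $d_m\le d_j$, since otherwise Lemma~\ref{lem:pass} would give $d_j\ge S_m\ge S_k+p_k\ge d_k$.

Let $i$ be the packet of $J$ that comes first in $S^*$. Put $x=p_k$, $y=p_i$ and $P=p(J)-y\ge0$. Using $d_j\ge d_i$, and the fact that $k$ follows all of $J$ in $S^*$, we get
\begin{align*}
W_j&\le w(x,y)+S_k-A_i+P,\\
V&\ge w(y,x)+A_i-A_k+P.
\end{align*}
It therefore suffices to prove
\begin{equation}\label{eq:goal}
w(x,y)+S_k-A_i\le\rho\,\big(w(y,x)+A_i-A_k\big).
\end{equation}
As $S_k<S_i$ and $d_i<d_k$, Lemma~\ref{lem:pass} leaves two cases.

(a) $A_i>S_k+\lambda$. Since $S_k\ge h_k$, we have $A_i-A_k>H(x)+\lambda$. Together with $d_i<d_k$, this implies $y<x$. Now \eqref{eq:goal} follows from Lemma~\ref{lem:ineq}(iii).

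(b) $g_i\ge\max\{S_k,g_k\}$. Then $S_k-A_i\le G(y)$ and $A_i-A_k\ge G(x)-G(y)$. Moreover $d_i-g_i<d_k-g_k$, and $\theta p-G(p)$ is non-decreasing in $p$, so $y<x$. Now \eqref{eq:goal} follows from Lemma~\ref{lem:ineq}(iv).
\end{proof}

The first lemma justifies \eqref{eq:W}. Its upper bound is from \cite{msl19}, and its construction follows the tightness proofs of \cite{msl19,msl23}.

\begin{lemma}\label{lem:element}
Let $\beta$ be non-decreasing, unbounded and $c$-Lipschitz, with $\beta(0)=0$. Let $\beta^\uparrow(x)=\sup\{t:\beta(t)\le x\}$. Number the packets in order of release and put
\begin{equation}\label{eq:Q}
Q_n=\max_{m\le n}\Big\{E_m+\beta^\uparrow\Big(\sum_{k=m}^{n-1}l_k\Big)\Big\}.
\end{equation}
Every element with service curve $\beta$ and line rate $c$ begins to send packet $n$ by time $Q_n$. One such element begins exactly at $Q_n$ for all $n$. For $\beta(t)=R[t-T]^+$ we have $Q_n=T+S_n$.
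\end{lemma}
\begin{proof}
By \cite[Lemma 1]{msl19}, if the transmission of packet $n$ begins at time $q$, then $\beta(q-E_m)\le\sum_{k=m}^{n-1}l_k$ for some $m\le n$. Thus $q\le Q_n$.

Now send each packet $n$ from time $Q_n\ge E_n$. We have $\beta(\beta^\uparrow(x))=x$, hence $\beta^\uparrow(x+l)\ge\beta^\uparrow(x)+l/c$. Therefore $Q_{n+1}\ge Q_n+l_n/c$, and transmissions do not overlap.

We check the service curve at time $t$. If all packets have left, take $s=t$. Otherwise let $n$ be the first packet that is not completely sent, so that $O(t)=\sum_{k<n}l_k+c[t-Q_n]^+$. Let $m$ attain \eqref{eq:Q} and take $s=\min\{t,E_m\}$. Then $I(s)\le\sum_{k<m}l_k$ and
\[
\beta(t-s)\le\beta(Q_n-E_m)+c[t-Q_n]^+ .
\]
Since $\beta(Q_n-E_m)=\sum_{k=m}^{n-1}l_k$, we obtain $I(s)+\beta(t-s)\le O(t)$.

The last claim follows from $\beta^\uparrow(x)=T+x/R$ and $S_n=\max_{m\le n}\{E_m+\sum_{k=m}^{n-1}p_k\}$.
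\end{proof}

\begin{lemma}\label{lem:ineq}
With the notation of Theorem~\ref{thm:ratio} and its proof, for $a\le y\le x\le b$:
\begin{enumerate}
\item[(i)] $H(x)\le(\rho-1)(T+\eps x)$;
\item[(ii)] $G(x)\le(\rho-1)\big(w(x,a)-G(x)\big)$;
\item[(iii)] $w(x,y)-\lambda\le\rho\big(w(y,x)+H(x)+\lambda\big)$;
\item[(iv)] $w(x,y)+G(y)\le\rho\big(w(y,x)+G(x)-G(y)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All terms are affine in $(x,y)$, so it is enough to check the three vertices of the domain. At $(a,a)$ we have $G=H=0$ and the inequalities are clear.

At $(b,a)$, (i) holds by the choice of $\eta$. Inequality (ii) reads $X-\rho Y\le(\rho-1)X$, which is the first condition in \eqref{eq:rho}. Inequality (iv) is the identity $X=\rho(Y+z)$. This identity also gives (iii) if $\eta=z$. Otherwise $Y+\eta=\rho U+a$, and (iii) is the second condition in \eqref{eq:rho}.

At $(b,b)$, (i) and (ii) are unchanged and (iii) is clear. Inequality (iv) reads $z\le(\rho-1)w(b,b)$ and follows from (ii).
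\end{proof}

\begin{lemma}\label{lem:pass}
In the schedule of Theorem~\ref{thm:ratio}, suppose that $S_m<S_i$ and $d_i<d_m$. Then $A_i>S_m+\lambda$ or $g_i\ge\max\{S_m,g_m\}$. In particular, $d_i\ge S_m$.
\end{lemma}
\begin{proof}
At time $S_m$, packet $m$ is eligible and packet $i$ is not. Assume $A_i\le S_m+\lambda$. If $h_i>S_m$, let $i'=i$. Otherwise let $i'$ be a packet to which $i$ yields. In both cases $A_{i'}\le S_m+\lambda$, $h_{i'}>S_m$ and $g_{i'}\le g_i$. Since $m$ does not yield to $i'$, we have $g_{i'}\ge g_m$. Also $g_{i'}\ge h_{i'}>S_m$. The last claim follows from \eqref{eq:chain}.
\end{proof}

\begin{remark}
Let $\bar\rho=2X/(X+Y)<2$. Since $\bar\rho(\bar\rho U+a)\le\bar\rho^2Y\le X$, the number $\rho(0)$ is the positive root of $U\rho^2+a\rho=X$. For $T=0$ it tends to $\sqrt{c/R}$ as $L_{\min}\to0$. Also $X-\bar\rho Y=\bar\rho(X-Y)/2\le(1+\bar\rho)(X-Y)/3$, so $\rho(\lambda)=\bar\rho$ for all $\lambda\ge(X-Y)/3$.

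The times $h_n$, $g_n$ and $d_n$ are non-decreasing in $A_n$ and in $p_n$. Hence a packet overtakes only strictly longer packets, and every flow of constant packet length stays in order.
\end{remark}

\textbf{Case Studies:} Take $c=100$~Mb/s, $R=15$~Mb/s, $T=120~\mu$s, and lengths from $64$ to $1500$ bytes.

First, let one flow send at most two packets of $1500$ bytes, and another at most one packet of $64$ bytes, in any half-open interval of $2$~ms. The classical bound is $1754~\mu$s. Eq.~\eqref{eq:msl} gives $1074~\mu$s for the long packets but $1725~\mu$s for the short ones. Theorem~\ref{thm:curves} gives $1074~\mu$s for all packets, which lowers the guarantee of the queue by a further $38\%$.

Second, consider arbitrary traces. The largest delay under FIFO can be $X/Y\approx3.37$ times the optimum. Theorem~\ref{thm:ratio} gives the ratio $1.89$ without lookahead, and $1.54$ with a lookahead of $119~\mu$s.

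\section{Tightness of the Delay Bounds}\label{sec:tight}
We now show that no other sequencer improves on the two bounds of Section~\ref{sec:delay}. For the first bound we need arrival curves that packets of minimum length can fill.

\begin{theorem}\label{thm:curves-tight}
Assume that each $\alpha^+_f$ is sub-additive on $[0,\infty)$ and that its values are integer multiples of $L^f_{\min}$. Then, for every causal sequencer, the supremum of the response times over conforming traces is at least $\Delta^*$.
\end{theorem}
\begin{proof}
Fix $t\ge\tau$ and $\delta>0$. If $\Lambda(t)>0$, let a flow with $\tau_f>t$ send one packet of length $\Lambda(t)$ at time $0$. Let $s$ be the time at which this packet starts when nothing else arrives. If $\Lambda(t)=0$, let $s=0$.

Each flow with $\tau_f\le t$ now sends packets of length $L^f_{\min}$, so that exactly $\alpha_f^+(u)$ bits arrive in $[s+\delta,s+\delta+u]$ for $0\le u\le t-\tau_f$. This conforms to the arrival curve, because $\alpha_f^+$ is sub-additive and right-continuous. By causality, the first packet, if present, still starts at $s$. The last slot of the added packets thus ends no earlier than $s+(\Lambda(t)+\sum_f\alpha_f^+(t-\tau_f))/R$. All added packets have $d_n\le s+\delta+t$. Apply \eqref{eq:W}, let $\delta\to0$, and take the supremum over $t$.
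\end{proof}

\begin{theorem}\label{thm:ratio-tight}
The ratio in Theorem~\ref{thm:ratio} is optimal. Specifically, for every finite $\lambda\ge0$, a sequencer with lookahead $\lambda$ and ratio $\rho$ satisfies both conditions in \eqref{eq:rho}.
\end{theorem}
\begin{proof}
Clearly $\rho\ge1$. Call a packet \emph{short} if its length is $L_{\min}$.

\textbf{Step 1.} We prove the second condition. Let a single packet of length $L_{\max}$ arrive at time $0$, and let it start at $s$. The optimum is $U$, so $s\le(\rho-1)U$. Add a short packet at time $s+\lambda+\delta$, with $\delta>0$. The long packet still starts at $s$, so the short one has response time at least $X-\lambda-\delta$. Serving the short packet first shows that the optimum is at most $Y+s+\lambda+\delta\le\rho U+a+\lambda+\delta$. Let $\delta\to0$.

\textbf{Step 2.} For the first condition, we construct a trace that forces the sequencer to fall behind FIFO in many small steps. Let $M=(X+Y)/2$ and $\omega=(X-Y)/2$, and suppose that $\rho M<X$. Choose an integer $N$ so large that $\delta=\omega/N$ satisfies
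\begin{equation}\label{eq:contra}
\rho M<X-\delta,
\end{equation}
and an integer $K$ with $Ka>\lambda$. For $i=1,\dots,N$ let
\[
x_i=b-\omega+i\delta,\qquad t_{i+1}=t_i+x_i+(K+1)a,
\]
with $t_1=0$. Note that $a<x_i\le b$ and $i\delta<x_i$. \emph{Round} $i$ consists of:
\begin{enumerate}
\item[(a)] a \emph{leader}, of length $Rx_i$, arriving at $t_i$;
\item[(b)] a short \emph{follower}, arriving at $t_i+i\delta$;
\item[(c)] $K$ short packets, arriving at $t_i+x_i+ka$ for $1\le k\le K$.
\end{enumerate}
The slots of round $i$ have total length $t_{i+1}-t_i$. Let $\sigma_i$ consist of the first $i$ rounds. Let $\sigma_{N+1}$ be $\sigma_N$ followed by two packets of length $R\bar x$ at time $t_{N+1}$, where $\bar x=(a+b)/2$. Observe that $w(\bar x,\bar x)=M$.

Under FIFO, round $i$ fills $[t_i,t_{i+1})$. Only the followers and the very last packet wait. Their response times are $w(x_i,a)-i\delta=M$ and $w(\bar x,\bar x)=M$, and all others are at most $U<M$. Hence
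\begin{equation}\label{eq:optN}
\OPT(\sigma_{N+1})\le M.
\end{equation}
For $\sigma_i$ with $i\le N$, serve each round $r\le i$ during $[t_r+r\delta,t_{r+1}+r\delta)$, with the follower first and the leader second. No packet then waits longer than $a+i\delta$, so
\begin{equation}\label{eq:opti}
\OPT(\sigma_i)\le Y+i\delta .
\end{equation}

\textbf{Step 3.} We show by induction on $i\le N$ that, on each of the traces $\sigma_i,\dots,\sigma_{N+1}$, no packet of round $i$ starts before $t_i+i\delta$. These traces agree up to time $t_i+i\delta+\lambda<t_{i+1}$, so it suffices to consider $\sigma_i$. Only the leader arrives early enough to violate the claim. Suppose that it starts at $s<t_i+i\delta$.

If a packet of an earlier round starts after the leader, its response time is at least $w(x_i,a)$. Otherwise $s\ge t_i+(i-1)\delta$: this is trivial for $i=1$, and follows from the claim for round $i-1$ when $i>1$. The follower then has response time at least $w(x_i,a)-\delta$.

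Put $v=\omega-i\delta\ge0$, so that $w(x_i,a)=X-v$ and $Y+i\delta=M-v$. In both cases, \eqref{eq:opti} yields
\[
X-v-\delta\le\rho(M-v)\le\rho M-v,
\]
contrary to \eqref{eq:contra}. This proves the claim.

\textbf{Step 4.} In $\sigma_{N+1}$, consider round $N$ together with the two final packets. None of these packets starts before $t_N+\omega$, so their last slot ends no earlier than $t_{N+1}+\omega+2\bar x$. Each of them has $d_n\le t_{N+1}+\theta\bar x$. By \eqref{eq:W}, some response time is at least $w(\bar x,\bar x)+\omega=X$. With \eqref{eq:optN} this gives $X\le\rho M$, a contradiction.
\end{proof}

\begin{remark}
A causal sequencer that starts a lone packet immediately has $s=0$ in Step 1, so its ratio is at least $X/Y$. This is the ratio of FIFO, as we show next. Deliberate waiting is therefore necessary for a causal sequencer to improve the ratio.
\end{remark}

\section{Limit of the Improvement over FIFO}\label{sec:limit}
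We finally allow full knowledge of the future. A \emph{traffic class} is a non-empty set of traces that is closed under taking prefixes and under delaying the last packet. Any combination of bit-level or packet-level arrival curves, per flow or aggregate, defines a class. Let $\Delta^{\FIFO}$ and $\Delta^{\OPT}$ be the suprema of $\FIFO(\sigma)$ and $\OPT(\sigma)$ over the class. No sequencer can guarantee a delay below $\Delta^{\OPT}$.

For the flows of Theorem~\ref{thm:curves-tight}, $\Delta^{\FIFO}$ equals $\Delta-\tau$, the largest of the bounds \eqref{eq:msl} for $\alpha=\sum_f\alpha_f$. To see this, fix $t\ge0$. Let each flow send $\alpha_f^+(u)$ bits in $[t-u,t]$ for all $u\in[0,t]$, in packets of minimum length, and put a shortest packet last. Its response time is at least $T+\sum_f\alpha_f^+(t)/R-t-\tau$.

\begin{theorem}\label{thm:limit}
(a) Every trace satisfies $\FIFO(\sigma)\le(X/Y)\,\OPT(\sigma)$, and some trace gives equality.

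(b) Every traffic class satisfies
\begin{align}
\Delta^{\FIFO}&\le\Delta^{\OPT}+X-Y,\label{eq:add}\\
\Delta^{\FIFO}-T&\le\Big(2-\frac Rc\Big)\big(\Delta^{\OPT}-T\big).\label{eq:mult}
\end{align}
There is a class, defined by two arrival curves, in which a causal sequencer guarantees $\Delta^{\OPT}$ and \eqref{eq:add} is an equality. In this class the ratio of the two sides of \eqref{eq:mult} tends to $1$ as $L_{\min}\to0$.

(c) For any service curve as in Lemma~\ref{lem:element}, with $T=\beta^\uparrow(0)$, every traffic class satisfies $\Delta^{\FIFO}-T\le2(\Delta^{\OPT}-T)$.
\end{theorem}
\begin{proof}
Let packet $n$ attain $\varphi=\FIFO(\sigma)$. Let $J=\{m,\dots,n\}$ be the longest FIFO run that ends with $n$. Then $\varphi=T+A_m+p(J)-d_n$.

Delay the arrival of packet $n$ by $s\ge0$, keeping the notation $A_n,d_n$ for the original values. Suppose that $J$ then has a schedule with response times at most $V<\varphi-s$. Its last slot, that of packet $k$ say, ends no earlier than $A_m+p(J)$. If $k=n$, we would get $V\ge\varphi-s$. So $k<n$, and $V\ge\varphi-(d_k-d_n)$. Packet $k$ arrives by time $A_n$ and starts no earlier than $A_n+s+p_n$. Therefore
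\begin{equation}\label{eq:two}
\varphi-V\le\theta(p_k-p_n),\qquad V\ge w(p_n,p_k)+s .
\end{equation}

(a) Let $V=\OPT(\sigma)$ and assume $V<\varphi$. With $s=0$, Eq.~\eqref{eq:two} gives
\[
\frac\varphi V\le1+\frac{\theta(p_k-p_n)}{w(p_n,p_k)}=\frac{w(p_k,p_n)}{w(p_n,p_k)}\le\frac XY,
\]
since $w(x,y)/w(y,x)$ increases in $x$ and decreases in $y$. The two packets of \eqref{eq:XY}, with the long one first, give equality.

(b) Let $V=\Delta^{\OPT}$. Take a trace of the class with $\varphi>V$; if there is none, both inequalities hold. Cut it after packet $n$, and delay this packet by $s\in[0,\varphi-V)$. The new trace is in the class, so \eqref{eq:two} holds. Its first part gives \eqref{eq:add}. Both parts together give
\[
\eps(\varphi-V)+\theta s\le\theta(\eps p_k+s)\le\theta(V-T).
\]
Letting $s\to\varphi-V$, we get $\varphi-V\le\theta(V-T)$, which proves \eqref{eq:mult}.

For the example, let $u=\eps b+\theta a<b$. Flow 1 sends at most two packets of length $L_{\max}$, at least $u$ apart. Thus $\alpha_1^+$ equals $L_{\max}$ on $[0,u)$ and $2L_{\max}$ afterwards. Flow 2 sends at most one packet of length $L_{\min}$. In \eqref{eq:star}, only the points $t=\theta a$, $\theta b$ and $\theta b+u$ matter. They give the values $X$, $Y$ and $X$. So the sequencer of Theorem~\ref{thm:curves} guarantees $X$, and $\Delta^{\OPT}\le X$.

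Now let long packets arrive at times $0$ and $u$, followed by a short packet at time $u$. Under FIFO the short packet has response time $T+2b-u+\eps a=2X-Y$. By \eqref{eq:add}, it follows that $\Delta^{\OPT}=X$ and $\Delta^{\FIFO}=2X-Y$. Hence
\[
\frac{\Delta^{\FIFO}-T}{\Delta^{\OPT}-T}=1+\frac{\theta(b-a)}{b+\eps a},
\]
which tends to $2-R/c$ as $a\to0$.

(c) Response times are now given by \eqref{eq:Q}, so $\varphi=A_m+\beta^\uparrow(\sum_{k=m}^{n-1}l_k)+l_n/c-A_n$ for some $m\le n$. Modify the trace as in (b), and take releases that are optimal for it. If packet $n$ is released after all of $m,\dots,n-1$, then by \eqref{eq:Q} its response time is at least $\varphi-s>V$, which is impossible. So an earlier packet is released after it, and $V\ge T+s$. Let $s\to\varphi-V$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
When the line rate exceeds the guaranteed rate and packet lengths differ, serving packets in order of arrival no longer minimizes the largest delay. At a rate-latency element, reordering can divide the worst-case delay in excess of $T$ by a factor arbitrarily close to $2-R/c$, and by no more. On individual traces, the best ratio of a deterministic sequencer is given by \eqref{eq:rho} for every finite lookahead. We have not determined the best ratio for randomized sequencers, for other service curves, or when flows of variable packet length must stay in order.

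\begin{thebibliography}{11}
\bibitem{book}
J.-Y. Le~Boudec and P.~Thiran, \emph{Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}. Springer, 2001.

\bibitem{msl19}
E.~Mohammadpour, E.~Stai, and J.-Y. Le~Boudec, ``Improved delay bound for a service curve element with known transmission rate,'' \emph{IEEE Networking Letters}, 2019, arXiv:1905.04956.

\bibitem{msl23}
E.~Mohammadpour, E.~Stai, and J.-Y. Le~Boudec, ``Improved network-calculus nodal delay-bounds in time-sensitive networks,'' \emph{IEEE/ACM Trans. on Networking}, 2023, arXiv:2204.10906.

\bibitem{jiang26}
Y.~Jiang, ``Beyond virtual delay: Improving packet delay bound in network calculus,'' 2026, arXiv:2606.13631.

\bibitem{bender}
M.~A. Bender, S.~Chakrabarti, and S.~Muthukrishnan, ``Flow and stretch metrics for scheduling continuous job streams,'' in \emph{ACM-SIAM Symp. on Discrete Algorithms}, 1998.

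\bibitem{hoogeveen}
J.~A. Hoogeveen, ``Minimizing maximum promptness and maximum lateness on a single machine,'' \emph{Mathematics of Operations Research}, vol.~21, no.~1, pp. 100--114, 1996.

\bibitem{jeffay}
K.~Jeffay, D.~F. Stanat, and C.~U. Martel, ``On non-preemptive scheduling of periodic and sporadic tasks,'' in \emph{IEEE Real-Time Systems Symp.}, 1991.

\bibitem{lwf}
J.~Liebeherr, D.~E. Wrege, and D.~Ferrari, ``Exact admission control for networks with a bounded delay service,'' \emph{IEEE/ACM Trans. on Networking}, vol.~4, no.~6, 1996.

\bibitem{ggp}
L.~Georgiadis, R.~Gu\'erin, and A.~Parekh, ``Optimal multiplexing on a single link: Delay and buffer requirements,'' \emph{IEEE Trans. on Information Theory}, vol.~43, no.~5, 1997.

\bibitem{hv}
J.~A. Hoogeveen and A.~P.~A. Vestjens, ``Optimal on-line algorithms for single-machine scheduling,'' in \emph{Integer Programming and Combinatorial Optimization}, 1996.

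\bibitem{dutot}
P.-F. Dutot, E.~Saule, A.~Srivastav, and D.~Trystram, ``Online non-preemptive scheduling to optimize max stretch on a single machine,'' in \emph{22nd Int. Computing and Combinatorics Conference}, 2016.
\end{thebibliography}

\end{document}
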